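# Bounds on high probability regret in the two-action loss-bandit game with small shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much the loss estimates of a bandit algorithm have to be shifted. There are two actions, bounded losses, a known horizon $n$ and an adaptive environment. We consider all algorithms that remember only the time and the difference of the two cumulative importance weighted loss estimates, and that shift this difference by at most $b$ per round, by an amount fixed before the round. At a small fixed failure probability, the optimal regret has order exactly $n^{4/7}$ if $b=O(n^{-3/7})$, and smaller order if $bn^{3/7}\to\infty$. Regret $O(\sqrt n)$ is possible with $b=n^{-1/4}$, and it requires $b=\Omega(n^{-3/8})$.

## 1 Introduction

In the adversarial multi-armed bandit problem an algorithm repeatedly selects an action and sees only the loss of that action. The usual way to fill in the missing information is to divide the observed loss by the probability of observing it. These estimates have large variance when an action is played rarely, which makes it difficult to bound the regret with high probability.

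Auer *et al.* [2] overcame this by shifting their gain estimates. Auer and Ottucsák [3] did the same directly for losses. Their algorithm GREEN.SHIFT adds a shift to GREEN of Allenberg *et al.* [1], and with $N$ actions its regret is $O(\sqrt{nN\ln(N/\delta)})$, up to a lower order term, with probability $1-\delta$. For long horizons this order is optimal (Gerchinovitz and Lattimore [6], Bacchiocchi *et al.* [4]).

However, the shift of GREEN.SHIFT can be as large as the losses themselves, and these lower bounds do not say how much of it is needed. The known negative results concern particular unshifted algorithms. Dani and Hayes [5] proved an $\Omega(n^{2/3})$ bound for Exp3 against adaptive environments. Pogodin and Lattimore [9] showed that a class of regularized leader algorithms has linear regret with constant probability.

We give a lower bound, for two actions, that holds for every time-dependent way of turning the difference of the estimates into a probability and a shift. No continuity or monotonicity is assumed. We also give an algorithm that matches the bound when the shift is small. Let $\Lambda=\ln(6/\delta)$, with $\delta$ small and $n/\Lambda$ large, and let $b$ bound the shift per round.

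- If $b\le(\Lambda/n)^{3/7}$, and in particular if there is no shift, the optimal regret is $\Theta(n^{4/7}\Lambda^{3/7})$.
- This threshold is sharp: a shift of larger order gives regret of smaller order.
- Regret $O(\sqrt{n\Lambda})$ is attained with $b=(\Lambda/n)^{1/4}$, and it requires $b=\Omega((\Lambda/n)^{3/8})$.

We do not determine the optimal regret for $b$ between $(\Lambda/n)^{3/7}$ and $(\Lambda/n)^{1/4}$, or for more than two actions.

The lower bound builds on an idea of [5], where the environment pushes a sampling probability towards a chosen level, and on a change of measure as in [6]. The algorithm uses the threshold of [1], the shift of [2, 3], and the principle from [5] of paying for variance with negative regret.

## 2 The model

The horizon $n$ and the confidence parameter $0<\delta<1$ are known, and $\Lambda=\ln(6/\delta)$. In each round $t=1,\dots,n$,

1. the environment picks $\ell_{1,t},\ell_{2,t}\in[0,1]$, possibly at random and depending on the past,
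2. the algorithm draws $I_t=2$ with probability $p_t$ and $I_t=1$ with probability $q_t=1-p_t$,
3. the algorithm pays and observes $\ell_{I_t,t}$.

Put $\widehat L_t=\sum_{u\le t}\ell_{I_u,u}$ and $L_{i,t}=\sum_{u\le t}\ell_{i,u}$. The regret is $R_n=\widehat L_n-\min_iL_{i,n}$. The importance weighted estimates and their difference are
$$\tilde\ell_{1,t}=\frac{\mathbb I_{\{I_t=1\}}\ell_{1,t}}{q_t},\qquad \tilde\ell_{2,t}=\frac{\mathbb I_{\{I_t=2\}}\ell_{2,t}}{p_t},\qquad J_t=\tilde\ell_{2,t}-\tilde\ell_{1,t},$$
with $0/0=0$. The cumulative estimates are denoted by $\tilde L_{i,t}$.

A **$b$-rule** consists of arbitrary measurable functions $f_t:\mathbb R\to[0,1]$ and $\sigma_t:\mathbb R\to[-b,b]$, which may depend on $n$ and $\delta$. It starts from $X_0=0$ and uses
$$p_t=f_t(X_{t-1}),\qquad X_t=X_{t-1}+\sigma_t(X_{t-1})+J_t .$$

GREEN with preset parameters is a $0$-rule. So is the regularized leader on these estimates, with any regularizers, learning rates and exploration fixed in advance. GREEN.SHIFT with shift parameter $\beta$ and threshold $\gamma$ is a $(\beta/\gamma)$-rule, and the tuning in [3] has $\beta/\gamma=1$. The algorithms of [5] and of Lee *et al.* [7] keep additional state, and the bias used by Neu [8] depends on the observed loss, so these lie outside the model.

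## 3 The lower bound

**Theorem 1** *There is a constant $c>0$ such that, if $\delta\le c$, $0\le b\le c$ and $n\ge\Lambda/c$, then for every $b$-rule there is an environment with*
$$\mathbb P\left(R_n>c\min\left\{n^{4/7}\Lambda^{3/7},\ \Lambda b^{-4/3}\right\}\right)>\delta .$$
*For $b=0$ the second term of the minimum is $+\infty$.*

The environment first raises $X$ until the estimate of action 2 is unreliable, and then brings $X$ back. The difficulty lies in the return. A non-monotone rule may profit from it, and may even block it by giving action 1 probability zero. We find a cheap route by averaging, and show that blocking this route makes the estimate of action 1 unreliable instead.

**Parameters.** Let $K=3\cdot10^5$ and $A=1280(K+4)^2$. Let $k$ be the largest integer with $2880k^3b\le1$ and $2880\Lambda k^7\le An$. Put
$$r=\lfloor\Lambda k^4/A\rfloor,\quad \theta=k^{-2},\quad Q=rk^4,\quad m=80k^2,\quad D=6rk,\quad T=6mD .$$
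By taking $c$ small we may assume that $\Lambda$ and $k$ exceed any given constant, and that $r$ is at least the bound in the theorem. Then
$$T\le n,\quad Tb\le r,\quad mb\le\tfrac1{32},\quad \theta(D+1)\le r,\quad T\le \tfrac Q2,\quad 2mk^4\le \tfrac Q2. \tag{1}$$
Fix a $b$-rule and suppose, for a contradiction, that
$$\mathbb P(R_n>r)\le\delta\quad\text{in every environment.} \tag{2}$$

**Steering.** A *steering* is an environment that, in round $t\le T$, *attempts* a jump $j_t$ determined by $J_1,\dots,J_{t-1}$. It uses independent fair coins $B_t\in\{0,1\}$.

- For $j_t>0$ we require $j_tp_t\le1$ and set $(\ell_{1,t},\ell_{2,t})=(0,\,j_tp_tB_t)$.
- For $j_t<0$ we require $|j_t|q_t\le1$ and set $(\ell_{1,t},\ell_{2,t})=(|j_t|q_tB_t,\,0)$.

The attempt succeeds, meaning $J_t=j_t$, with probability $p_t/2$ or $q_t/2$, respectively. Otherwise $J_t=0$. To *wait* is to give zero losses. A steering always waits after round $T$.

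Omitting the time index, write
$$G_i=\widehat L-\tilde L_i,\qquad Q_i=\sum_t\tilde\ell_{i,t}^{\,2},\qquad Z=\sum_tJ_t .$$
Then $G_1=\sum_t p_tJ_t$, $G_2=G_1-Z$, and $|X-Z|\le r$ up to time $T$. We use the potentials
$$\Psi^+=(1-2\theta)G_1+2\theta G_2+4\theta^2Q_2,\qquad \Psi^-=(1-2\theta)G_2+2\theta G_1+4\theta^2Q_1 .$$

**Cells.** Divide the first $T$ rounds into $3D$ *stages* of $2m$ rounds, and put $a_x=2r+x/2$. A *cell* is a pair of integers $(s,x)$ with $2\le s\le3D+1$ and $0\le x\le D+1$. Its *path* $y$ is the deterministic trajectory that $X$ would follow if it equalled $a_x$ at the start of stage $s-1$ and all later losses were zero. For $3m$ rounds this path stays within $3mb\le 1/8$ of $a_x$.

We say that $X$ is *on*, *below* or *above* the cell if $X=y$, $X\le y$ or $X\ge y$ at the start of stage $s$. For $s\le3D$, the *weight* $w(s,x)$ is the maximum of $\theta$ and a median of the $m$ numbers $f_t(y_{t-1})$, where $t$ runs over the first half of stage $s$.

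**Steps.** Suppose that $X$ is below $(s,x)$. The *up-step* from this cell occupies stage $s$, and its target $y'$ is the path of $(s+1,x+1)$. The *gap* in round $t$ is
$$g=y'_t-X_{t-1}-\sigma_t(X_{t-1}).$$
A successful jump of size $g$ is a *landing*. After a landing the step waits, so $X$ follows $y'$. Before a landing it acts as follows.

- *First half.* If $X$ is on $(s,x)$, attempt $g$ in every round with $p_t\ge w(s,x)$. In all other cases wait.
- *Second half.* If $p_t<\theta$, attempt $-1$. If $p_t\ge\theta$, attempt $g$ when $g\le1/p_t$, and attempt $1/(2p_t)$ otherwise.

Initially $X$ is at least $3/8$ below the target. The shifts change the gap by at most $4mb\le1/8$ during the stage, and a jump $1/(2p_t)$ leaves a gap of at least $1/2$. So the gap stays positive until a landing, and $X$ ends below $(s+1,x+1)$. Attempts in the first half have $|g-1/2|\le6mb\le1/4$. Thus all attempts are admissible and have size at most $k^2$.

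The *down-step* is the mirror image: exchange $p_t$ and $q_t$ and reverse all directions. It starts above $(s,x)$ and ends above $(s+1,x-1)$. The only difference is that its first half makes its attempts in the rounds with $p_t\le\min\{w(s,x),1/2\}$.

The proof of the theorem rests on four lemmas, which are proved in the Appendix.

**Lemma 1** *Assume (2). Consider a steering with $|j_t|\le k^2$ and $Q_1,Q_2\le2Q$ on every play. With probability at least $1/2$, both of the following hold:*

*(a) $G_1,G_2\le2r$ at all times;*

*(b) at time $T$, for each $i$, if $Q_i\ge Q$ then $G_i<-Kr$.*

**Lemma 2** *Make up-steps from $(u,0),(u+1,1),\dots,(u+x,x)$, where $x\le D$. After each step, the total change of $\Psi^+$ is at least $-2r$. If $\sum_{z=1}^xw(u+z,z)>300r$, then with probability at least $1-e^{-r}$ the total change after the last step is at least $7r$.*

**Lemma 3** *Make down-steps from $(d-x_0,x_0),\dots,(d-1,1)$, where $x_0\le D$ and these cells have total weight at most $900r$. With conditional probability at least $1-e^{-r}$ given the past, for all $h\le x_0$ the first $h$ steps change $\Psi^-$ by at least $h/2-101000r$.*

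**Lemma 4** *In each round of the first $D$ stages, attempt $-1$ if $p_t<1/k$ and $1/(2p_t)$ otherwise. Then $G_1\ge Z/k$ throughout. With probability at least $1-e^{-r}$, at the end*
$$(1-2/k)G_1+(2/k)G_2+4Q_2/k^2\ge60rk^2 .$$

**Proof of Theorem 1.** *Choice of the route.* Consider the cells with $1\le x\le D$ and $x+2\le s\le3D$. Call such a cell *light* if
$$\sum_{z=1}^xw(s-x+z,z)\le300r .$$
The light cells with a given value of $s-x$ have total weight at most $300r$, so all light cells together have weight at most $900rD$. Hence for some $d\in\{2D+2,\dots,3D+1\}$ the light cells of the form $(d-x,x)$ have total weight at most $900r$. Let $x^*$ be the least $x\in\{1,\dots,D\}$ for which $(d-x,x)$ is not light, and let $x^*=D+1$ if there is none.

*The steering.* It consists of an ascent and a descent, and waits at all other times.

If $x^*\le D$, put $u=d-2x^*$. The ascent makes up-steps from $(u,0),\dots,(u+x^*,x^*)$. This is possible because $X\le r$ at the start of stage $u$. If $x^*=D+1$, the ascent is the procedure of Lemma 4. In both cases it is interrupted at the first end of a stage with $Q_2\ge Q$, and it is over by the end of stage $d-x^*$.

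Next, the steering examines $x=x^*-1,\dots,1$ as the stages $d-x$ begin. Let $x_0$ be the first $x$ for which $X$ is above $(d-x,x)$, and let $x_0=0$ if there is none. The descent makes down-steps from $(d-x_0,x_0),\dots,(d-1,1)$, all of which are light. It is interrupted at the first end of a stage with $Q_1\ge Q$.

A stage adds at most $2mk^4$ to $Q_i$. The ascent increases $Q_1$, and the descent increases $Q_2$, only by unit jumps. So $Q_i\le2Q$ by (1), and Lemma 1 applies. An interrupted procedure agrees with the full one until the interruption. Therefore, with positive probability, (a), (b) and the relevant conclusions of Lemmas 2–4 all hold, the latter as far as the procedures are carried out. Fix such a play.

*The ascent.* We claim that at its end
$$Q_2\ge Q,\qquad G_1\ge-22r,\qquad Z\le (x^*-1)/2+4r. \tag{3}$$

Suppose $x^*\le D$. If $Q_2<Q$, the ascent was completed and $\Psi^+\ge7r$ by Lemma 2. But (a) and $\theta^2Q=r$ give $\Psi^+\le6r$. So $Q_2\ge Q$. Next, $\Psi^+\ge-2r$ gives $(1-2\theta)G_1\ge-2r-r-8r$, hence $G_1\ge-22r$. Finally, $Z\le X+r\le a_{x^*+1}+1/8+r$.

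Suppose $x^*=D+1$. If $Q_2<Q$, then Lemma 4 and (a) give $60rk^2\le2r+4rk^2$, which is false. Also $Z\le kG_1\le2rk\le D/2$. The inequality $G_1\ge(G_1-G_2)/k$ together with (a) gives $G_1\ge-2r$. This proves (3).

*The descent.* Waiting changes none of $G_i$, $Q_i$ and $Z$. Before the descent we have $Z\le x_0/2+4r$. Indeed, for $x_0=x^*-1$ this is (3), and otherwise it holds because $X$ was not above $(d-x_0-1,x_0+1)$. Put
$$M=(1-2\theta)G_2+2\theta G_1=G_1-(1-2\theta)Z .$$
Before the descent, $M\ge-x_0/2-26r$. Since $0\le\Psi^--M\le8r$, Lemma 3 shows that after $x_0-x$ steps
$$M\ge-x/2-102000r. \tag{4}$$

If the descent is interrupted at this point, then $Q_1\ge Q$ and $Z\ge a_x-1/8-r\ge x/2$. By (4),
$$G_1\ge-\theta x-102000r\ge-Kr,$$
which contradicts (b) for $i=1$.

Otherwise (4) holds with $x=0$. Then (a) gives $(1-2\theta)G_2\ge-102001r$, so $G_2\ge-Kr$. Since $Q_2\ge Q$, this contradicts (b) for $i=2$. Hence (2) is false. $\square$

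## 4 The algorithm

In this section we give a $b$-rule, GREEN.BARRIER, which matches Theorem 1 for small $b$. The symbols $r$ and $\theta$ are now redefined. Let
$$r=\max\left\{\sqrt{n\Lambda},\ \min\left\{n^{4/7}\Lambda^{3/7},\ (n/b)^{2/5}\Lambda^{3/5}\right\}\right\},$$
$$\lambda=\Lambda/r,\qquad \theta=\sqrt\lambda,\qquad \rho=r/n,\qquad \varepsilon=\rho/\theta,\qquad H_t=4n\theta+20\theta(n-t).$$

While $|X_t|<H_t$, the algorithm explores at the high rate $\varepsilon$, so little or no shift is needed. When $|X_t|$ crosses the barrier $H_t$, it turns to the action with the *larger* estimated loss. Near the barrier the other action has probability zero, so $X$ can never cross back. This preserves a margin that covers the estimation errors under the lower exploration rate $\rho$. The inward motion of the barrier pays for the threshold and for the variance near it. The details are in Figure 1.

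> **Algorithm GREEN.BARRIER**
>
> Set $X_0=0$. Set $\beta=\lambda$ if $\lambda/\varepsilon\le b$, and $\beta=0$ otherwise.
>
> In round $t=1,\dots,n$:
>
> (1) If $|X_{t-1}|<H_{t-1}$ (an *inner* round), let
> $$p_t=\varepsilon+\frac{1-2\varepsilon}{1+e^{X_{t-1}/r}},\qquad \sigma_t=\frac\beta{q_t}-\frac\beta{p_t}.$$
>
> (2) Otherwise (an *outer* round), let $\sigma_t=0$ and
> $$v_t=e^{-(|X_{t-1}|-H_{t-1})/r},\qquad \tilde v_t=\begin{cases}1&\text{if }v_t>1-\theta,\\ \max\{v_t,\rho\}&\text{otherwise.}\end{cases}$$
> Let $p_t=\tilde v_t$ if $X_{t-1}>0$, and $p_t=1-\tilde v_t$ if $X_{t-1}<0$.
>
> (3) Draw $I_t$ and set $X_t=X_{t-1}+\sigma_t+J_t$.

Figure 1: Algorithm GREEN.BARRIER for two actions

**Theorem 2** *Let $0<\delta<1$, $b\ge0$ and $n\ge20^4\Lambda$. Then GREEN.BARRIER is a $b$-rule, and in every environment $R_n\le82r$ with probability at least $1-\delta$.*

The parameters satisfy
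$$\lambda\le\rho\le\theta\le\tfrac1{20},\qquad \theta\le\varepsilon\le(\Lambda/n)^{1/7}\le\tfrac12,\qquad n\le r^2 .$$
If $\beta=0$, then $\lambda/\varepsilon>b$, that is, $r<(n/b)^{2/5}\Lambda^{3/5}$. This forces $r=n^{4/7}\Lambda^{3/7}$, so
$$\beta=0\quad\text{implies}\quad\lambda/\varepsilon=\rho. \tag{5}$$

In the analysis we replace by zero the loss of any action that has probability zero. This leaves the play unchanged and can only increase the regret. Write $\mathbb E_t$ for expectation given the past and the losses of round $t$. Then $\mathbb E_tJ_t=\ell_{2,t}-\ell_{1,t}$.

We use a standard consequence of Markov's inequality and of $e^z\le1+z+z^2$ for $z\le1$. If $\eta>0$ and the adapted variables $Y_t$ satisfy $\eta Y_t\le1$, then with probability at least $1-\delta/6$,
$$\sum_tY_t\le\sum_t\left(\mathbb E_tY_t+\eta\,\mathbb E_tY_t^2\right)+\Lambda/\eta. \tag{6}$$
The next two lemmas treat the two kinds of rounds.

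**Lemma 5** *If $X_t\ge H_t$ for some $t$, then this holds at all later times, and likewise for $X_t\le-H_t$. Let $i=1$ in the first case and $i=2$ in the second. With probability at least $1-\delta/6$, the sum of $\ell_{I_t,t}-\ell_{i,t}$ over the outer rounds is at most $41r$.*

**Lemma 6** *With probability at least $1-\delta/2$, for both actions $i$ the sum of $\ell_{I_t,t}-\ell_{i,t}$ over the inner rounds is at most $41r$.*

**Proof of Theorem 2.** We have $|\sigma_t|\le\beta/\varepsilon\le\min\{b,\theta\}$, so the algorithm is a $b$-rule.

Every nonzero probability is at least $\rho$. Thus $Y_t=\pm(J_t-\ell_{2,t}+\ell_{1,t})$ has conditional mean zero, $|Y_t|\le2/\rho$ and $\mathbb E_tY_t^2\le2/\rho$. Apply (6) with $\eta=\theta\rho=\Lambda/(n\theta)$ and add the shifts. With probability at least $1-\delta/3$,
$$|X_n-(L_{2,n}-L_{1,n})|\le3n\theta+n\theta=H_n. \tag{7}$$

With probability at least $1-\delta$, inequality (7) and the bounds of both lemmas hold. If there is no outer round, then $R_n\le41r$. Otherwise $|X_n|\ge H_n$, so by (7) the action $i$ of Lemma 5 is a best action. Adding the two bounds for this action gives $R_n\le82r$. $\square$

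## 5 Appendix

### 5.1 Proof of Lemma 1

An environment can switch to zero losses as soon as the regret exceeds $r$. So by (2), with probability at least $1-\delta$ the regret never exceeds $r$. The martingale $\tilde L_i-L_i$ has second moment at most $\mathbb EQ_i\le2Q$. By Doob's inequality it leaves $[-r,r]$ with probability at most
$$2Q/r^2\le4A/\Lambda\le1/100 .$$
Hence (a) fails with probability at most $1/10$.

By symmetry it remains to show that $\mathbb P(Q_2\ge Q,\ G_2\ge-Kr)\le1/10$ at time $T$. Suppose not. Let $\alpha_t=p_t/2$ if $j_t>0$ and $\alpha_t=0$ otherwise, and put
$$\bar L=\sum_t\alpha_tj_t,\qquad V=\sum_t\alpha_tj_t^2 .$$
The martingales $\tilde L_2-\bar L$ and $Q_2-V$ have second moments at most $2Q$ and $2k^4Q$. By Chebyshev's inequality the event
$$E=\{G_2\ge-Kr,\ \ V\ge Q/2,\ \ \tilde L_2\ge\bar L-r\}$$
has probability at least $1/10-1/100-8/r\ge1/20$. It is determined by $J_1,\dots,J_T$.

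Let $\nu=2(K+4)/k^4$, so that $\nu|j_t|\le1/2$. Define a second environment, with law $\mathbb P'$, by using the same steering but giving $B_t$ conditional mean $(1-\nu j_t)/2$ whenever $j_t>0$. For $\alpha,z\in(0,1/2]$ the Bernoulli divergence satisfies
$$\mathrm{kl}\big(\alpha,\alpha(1-z)\big)\le\frac{\alpha^2z^2}{\alpha(1-z)(1-\alpha(1-z))}\le4\alpha z^2 .$$
By the chain rule, the laws of $(J_1,\dots,J_T)$ therefore satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le4\nu^2\,\mathbb EV\le8\nu^2Q\le32(K+4)^2\Lambda/A=\Lambda/40 .$$
Data processing gives $\mathbb P(E)\ln(1/\mathbb P'(E))\le\Lambda/40+\ln2$. Thus $\mathbb P'(E)\ge2^{-20}e^{-\Lambda/2}>2\delta$.

Under $\mathbb P'$, the conditional means of the losses $\ell_{2,t}\in[0,1]$ sum to $\bar L-\nu V$. By the Hoeffding–Azuma inequality, $L_2\le\bar L-\nu V+r$ except with probability $e^{-2r^2/T}\le\delta$. Here we used $r^2/T=r/(2880k^3)\ge\Lambda$. So with $\mathbb P'$-probability greater than $\delta$,
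$$R_n\ge G_2+\tilde L_2-L_2\ge-Kr-2r+\nu Q/2=2r ,$$
contradicting (2). $\square$

### 5.2 Proof of Lemma 2

We use the following Chernoff bound. If adapted variables $\zeta_t\in[0,1]$ have conditional means at least $\mu_t$, where the $\mu_t$ are deterministic and sum to $\mu$, then
$$\mathbb P\Big(\sum_t\zeta_t\le\mu/2\Big)\le e^{-\mu/8}. \tag{8}$$
It follows from $\mathbb E[e^{-\zeta_t}\mid\text{past}]\le e^{-(1-1/e)\mu_t}$.

*Rewards.* A jump $J$ changes $\Psi^+$ by $(p_t-2\theta)J+4\theta^2\max\{J,0\}^2$. Let $\varphi(g)=\min\{\theta g,1\}$. Define the *reward* of a jump in an up-step as the change it causes in $\Psi^+-\varphi(\text{gap})$. There are three kinds of jumps.

- A jump $-1$ raises $\Psi^+$ by at least $\theta$, and raises $\varphi$ by at most $\theta$.
- A jump $J=1/(2p_t)$ raises $\Psi^+$ by $1/2-2\theta J+(2\theta J)^2\ge1/4$, and does not raise $\varphi$.
- A landing has $p_t\ge\theta$ and $g\le1/\theta$, so its reward is at least $(p_t-\theta)g$.

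Thus all rewards are nonnegative. The change of target and the shifts together move the gap by at most $1$ per stage, and $0\le\varphi\le1$. So over any time interval contained in $h$ consecutive steps,
$$|\text{total reward}-\text{change of }\Psi^+|\le1+\theta h. \tag{9}$$
For $h\le D+1$ the right side is at most $2r$. This proves the first assertion.

*The second half of a step.* We claim the following.

$(\ast)$ *Given the past, with probability at least $1/2$ the second half of a step either ends on the target or collects reward at least $3$.*

Let $\zeta_t=\theta$ for a successful jump $-1$, let $\zeta_t=1/4$ for a successful positive jump, and let $\zeta_t=0$ for a failed attempt. In rounds after a landing let $\zeta_t=\theta/8$. Each conditional mean is at least $\theta/8$, and $m\theta/8=10$. By (8), $\sum_t\zeta_t\ge5$ with probability at least $1/2$. If this occurs without a landing, then $\Psi^+$ has grown by at least $5$, and (9) proves $(\ast)$.

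*The second assertion.* For $1\le z\le x$, put $w_z=w(u+z,z)$. Consider the second half of stage $u+z-1$ together with the first half of stage $u+z$.

Suppose that $X$ is on $(u+z,z)$ and $w_z>\theta$. Then the first half of stage $u+z$ has at least $m/2$ rounds in which to attempt a landing. It lands with probability at least $1-(1-\theta/2)^{m/2}\ge1/2$, and the reward is then at least $(w_z-\theta)/4$.

Together with $(\ast)$, this shows that the two halves collect reward at least $(w_z-\theta)/4$ with conditional probability at least $1/4$. Apply (8) to $w_z-\theta$ times the indicator of this event, with
$$\mu=\sum_z(w_z-\theta)/4\ge299r/4 .$$
With probability at least $1-e^{-r}$ the total reward is at least $\mu/8\ge9r$. Now (9) completes the proof. $\square$

### 5.3 Proof of Lemma 3

Define rewards as in Section 5.2, with $\Psi^-$ in place of $\Psi^+$. By symmetry they are nonnegative, a landing has reward at least $(q_t-\theta)g$, and (9) and $(\ast)$ hold.

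Consider a step from a cell of weight $w$. Let $o$ be the indicator that $X$ is not on this cell, and let $o'$ be the corresponding indicator for the next cell. Put
$$\xi=\text{reward of the step}-\tfrac12+6mb+3(o-o').$$

If $o=1$, then always $\xi\ge-1/2$, and by $(\ast)$ we have $\xi\ge5/2$ with probability at least $1/2$. Hence
$$\mathbb E[e^{-\xi}\mid\text{past}]\le(e^{1/2}+e^{-5/2})/2\le1 .$$

If $o=0$, then always $\xi\ge-4$. A landing in the first half has reward at least $(1-2w)g\ge1/2-6mb-2w$, and so gives $\xi\ge-2w$. The probability of no such landing is at most $2w$. This is trivial for $w>1/2$. For $w\le1/2$ there are at least $m/2$ rounds with $p_t\le w$, so the probability is at most $(3/4)^{m/2}\le\theta\le w$. Hence
$$\mathbb E[e^{-\xi}\mid\text{past}]\le e^{2w}+2we^4\le e^{112w}.$$

So $\exp(-\sum(\xi+112w))$, with the sum taken over the completed steps, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-r}$ all partial sums of $\xi$ are at least $-112\cdot900r-r$. Since $6mbD\le r$, the first $h$ steps then have total reward at least $h/2-100802r-3$. The lemma follows from (9). $\square$

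### 5.4 Proof of Lemma 4

Every term of $G_1-Z/k=\sum_t(p_t-1/k)J_t$ is nonnegative, which gives the first assertion.

The displayed quantity is $\Psi^+$ with $\theta$ replaced by $1/k$. As in Section 5.2, it grows by at least $1/k$ at a negative jump and by at least $1/4$ at a positive one. Let $\zeta_t$ be this lower bound, and zero if the attempt fails. Its conditional mean is at least $1/(8k)$. Apply (8) with $\mu=2mD/(8k)=120rk^2$. $\square$

### 5.5 Proof of Lemma 5

By symmetry, consider an outer round with $X_{t-1}\ge H_{t-1}$. If $v_t>1-\theta$, then $q_t=0$ and $J_t\ge0$. Otherwise $q_t\ge\theta$, so $J_t\ge-1/\theta$, while
$$X_{t-1}-H_{t-1}\ge r\theta=\Lambda/\theta\ge1/\theta .$$
In both cases $X_t\ge H_{t-1}\ge H_t$, which proves the first assertion.

Write $v=v_t$ and $\Delta=J_t+20\theta$. Then $v_{t+1}=ve^{-\Delta/r}$ and $\Delta/r\ge-1$. Since $p_t\ge v$,
$$v\,\mathbb E_t\Delta^2\le2v(1/v+1/\theta)+2=4+2v/\theta=:W .$$
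Put $Y_t=\ell_{I_t,t}-\ell_{1,t}+r(v_{t+1}-v_t)$. For $z\ge-1$ we have $e^{-z}\le1-z+z^2$ and $|e^{-z}-1|\le2|z|$. Also $0\le p_t-v\le\rho+2\theta v$ and $1/r\le\lambda$. Therefore
$$\mathbb E_tY_t\le(p_t-v)(\ell_{2,t}-\ell_{1,t})-20\theta v+W/r\le\rho-18\theta v+\lambda W,$$
$$\mathbb E_tY_t^2\le2+8W,\qquad \lambda Y_t\le\theta^2(1+2/\theta)\le1 .$$
Since $9\lambda W=36\lambda+18\theta v$, it follows that
$$\mathbb E_tY_t+\lambda\,\mathbb E_tY_t^2\le\rho+38\lambda\le39\rho .$$

Define $Y_t$ symmetrically on the negative side, and let $Y_t=0$ in inner rounds. By (6) with $\eta=\lambda$, we have $\sum_tY_t\le40r$ with probability at least $1-\delta/6$. The terms $r(v_{t+1}-v_t)$ telescope to at least $-r$, which gives the bound $41r$. $\square$

### 5.6 Proof of Lemma 6

By Lemma 5 the inner rounds form an initial segment $1,\dots,\tau$. All sums below run over these rounds. Put
$$\pi(x)=\frac1{1+e^{x/r}},\qquad F(x)=\int_0^x\big(\varepsilon+(1-2\varepsilon)\pi(y)\big)\,dy\le\varepsilon|x|+r .$$
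An inner round moves $X$ by at most $2/\varepsilon\le r$. Since $\varepsilon H_0=24r$, we get $F(X_\tau)\le27r$.

We have $|F''|\le\pi(1-\pi)/r$, and $\ln(\pi(1-\pi))$ is $(1/r)$-Lipschitz. So $|F''|\le3p_tq_t/r$ between $X_{t-1}$ and $X_t$. Taylor's formula gives
$$\sum p_tJ_t\le27r-\sum p_t\sigma_t+\frac3r\sum p_tq_t(J_t^2+\sigma_t^2). \tag{10}$$

The variable $p_tq_tJ_t^2$ lies in $[0,1/\lambda]$ and has conditional mean at most $1$. The variable $\tilde\ell_{1,t}-\ell_{1,t}$ is at most $1/\lambda$, with conditional mean zero and conditional variance at most $p_t/q_t$. By (6) with $\eta=\lambda$, each of the bounds
$$\sum p_tq_tJ_t^2\le2n+r\le3n,\qquad \sum(\tilde\ell_{1,t}-\ell_{1,t})\le\lambda\sum\frac{p_t}{q_t}+r$$
holds with probability at least $1-\delta/6$.

Since $\ell_{I_t,t}-\ell_{1,t}=p_tJ_t+\tilde\ell_{1,t}-\ell_{1,t}$ and $|\sigma_t|\le1$, these bounds and (10) give
$$\sum(\ell_{I_t,t}-\ell_{1,t})\le28r+\frac{12n}r+\sum\Big(\lambda\frac{p_t}{q_t}-p_t\sigma_t\Big).$$
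If $\beta=\lambda$, each term of the last sum equals $\lambda\le\rho$. If $\beta=0$, each term is at most $\lambda/\varepsilon=\rho$ by (5). As $n\le r^2$ and $n\rho=r$, the right side is at most $41r$.

The bound for action 2 follows by symmetry, with one further application of (6). $\square$
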